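# Stable, Local and Transferable Graph Neural Networks Are Convolutional: Exactly on Signed Graphs, Approximately on Nonnegative Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability theorems for graph neural networks (GNNs) start from an architecture and bound its response to graph perturbations. We prove a converse. Consider any permutation equivariant map that reads $L$ hops, is unchanged by node duplication, and has stability constant $\Gamma$ in operator norm, uniformly over graph sizes. If it is stable on all signed directed graphs of norm at most one, then it is exactly an $L$-layer graph convolutional neural network (GCNN), possibly of infinite width, with node-wise maps that are nonexpansive in the aggregated message. The elementary layer-by-layer bound for this GCNN recovers $\Gamma$ within a factor $L(L+1)/2$. On signed undirected graphs the same holds with a further factor exponential in $L$, and exponential growth is unavoidable. If the map is stable only on normalized nonnegative digraphs with unit-size inputs, it is approximated within $\eta$ by such a GCNN whose bound is $O_L(\Gamma^L/\eta^{L-1})$. An edge varying network shows that this exponent is optimal. In all three settings, stability in operator norm implies stability to random vertex removal.

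**Index Terms.** Graph neural networks, stability, representational capacity, semidefinite duality, vertex removal

## I. Introduction

A graph neural network (GNN) is rarely deployed on exactly the graph it was trained on. Weights are estimated with error, links fail and nodes leave. A designer who replaces graph convolutions with edge-dependent weights or attention therefore needs to know whether the added capacity can be had without losing stability.

Stability has been established one family at a time. The works in [2], [3] treated convolutional architectures, [4] treated node varying filters, and [6] compared bounds for isomorphism and attention networks. Gao, Prorok and Isufi [1] gave bounds for edge varying GNNs (EdgeNets) [5]. Their constants increase with the graph size and with the eigenvector misalignment between the parameters and the graph, which led them to propose a trade-off between stability and capacity. Upper bounds alone, however, do not exclude an architecture that is both stable and far more expressive than a graph convolutional neural network (GCNN).

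A second line of work concerns graph limits. The work in [7] proved continuity of message passing in cut distance, [8] identified transferability with continuity across sizes, and [12] showed that typical higher-order networks are discontinuous in cut distance. The works in [9]–[11] proved that message passing approximates every continuous function of suitable computation trees. These universality theorems rest on compactness and do not control the stability of the approximating network. Continuity was shown to restrict networks with node identifiers in [13], and [14] obtained a representation theorem for discretization-stable operator learning.

The questions of [1] thus lead to two further ones:

(i) *Which functions can be computed stably, by any architecture at all?*

(ii) *At a given level of stability, how much capacity lies beyond GCNNs?*

We answer both for networks that are local, equivariant and invariant to node duplication, with stability required uniformly over a family of graphs of all sizes. The contributions are as follows.

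1. Every such network that is stable on signed digraphs is exactly a GCNN of unrestricted width. The norm of this GCNN is at most the stability constant (Theorem 1). For signed undirected graphs the same holds up to a factor $2\cdot 3^L$. For message passing networks, a uniform bound in the relative perturbation model of [1] suffices, with a factor $13^L$ (Theorem 2).
2. On nonnegative digraphs with unit-size inputs, accuracy $\eta$ is reached with norm $O_L(\Gamma^L/\eta^{L-1})$. The exponent is optimal for every $L$ (Theorem 3). No constant depends on the graph size, the degrees or the input dimension.
3. On signed digraphs, GCNNs determine the stability–capacity frontier up to a factor $L(L+1)/2$. In all three settings we also obtain stability to random vertex removal, a case of a problem left open in [1] (Section V).

For one linear hop, Theorem 1 is Grothendieck's description of Schur multipliers [15]. For one nonlinear hop, it is a form of the Pietsch factorization of Farmer and Johnson [16]. Our use of Gram matrices and duality follows the theory of Euclidean embeddings [17], and the smoothing in Theorem 3 is inspired by Ball's Markov chain method [18]. The new step is to factor all layers at once, by showing that a dual solution of the resulting program is itself a graph perturbation.

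Section II introduces the networks. Sections III and IV treat signed and nonnegative graphs. Section V derives consequences and Section VI discusses limitations. The main proofs are in the appendices.

## II. Local and Transferable Graph Neural Networks

A graph on $n$ nodes is given by a shift operator $S\in\mathbb R^{n\times n}$. Node $i$ *listens to* node $j$ if $S_{ij}\neq0$. We consider three families, each containing graphs of all sizes:

- $\mathcal D$: all $S$ with operator norm $\|S\|\le1$;
- $\mathcal U$: the symmetric members of $\mathcal D$;
- $\mathcal P\subset\mathcal D$: all nonnegative $S$ with row and column sums at most one.

Each node carries an input $x_i$ from an arbitrary set $\mathcal X$, equipped with a size function $|\cdot|:\mathcal X\to[0,\infty)$. Write $\|x\|=(\sum_i|x_i|^2)^{1/2}$. The main example is $\mathcal X=\mathbb R^F$ with the Euclidean norm. An input may also contain a node label.

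### A. Admissible Networks

**Definition 1 (Admissible network).** A map $(S,x)\mapsto\Psi(S,x)\in\mathbb R^n$ on a family $\mathcal F$ is *admissible of depth $L$* if it has two properties.

- *Locality.* The output at $i$ depends only on the isomorphism class of the rooted, weighted subgraph, with its inputs, induced by the nodes that $i$ reaches in at most $L$ listening steps.
- *Transferability.* For every $r\ge1$, $\Psi(S\otimes \frac1r\mathbf 1_r\mathbf 1_r^\top,\,x\otimes\mathbf 1_r)=\Psi(S,x)\otimes\mathbf 1_r$, where $x\otimes\mathbf 1_r$ repeats each input $r$ times.

Locality includes permutation equivariance. Transferability is the usual invariance to node duplication [8].

Every weighted message passing network
$$h_i^0=f_0(x_i),\qquad h_i^\ell=f_\ell\Big(h_i^{\ell-1},\sum_jS_{ij}\delta_{h_j^{\ell-1}}\Big),\qquad \Psi_i=h_i^L \tag{1}$$
is admissible, whatever the functions $f_\ell$. Here $\delta$ denotes a point mass. This covers sum aggregation, and attention in which edge weights act as multiplicities.

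It also covers EdgeNets with filters $\sum_k\Phi^{(k)}S^k$ and $\Phi^{(k)}=D^{(k)}+A^{(k)}\circ S$. Here $\circ$ is the entrywise product, $D^{(k)}$ is diagonal, and the entries of $D^{(k)}$ and $A^{(k)}$ are functions of node labels. On the nominal graph every edge varying filter has this form. Its messages follow the perturbed links, whereas [1] keeps $\Phi^{(k)}$ frozen.

Admissible maps need not be of the form (1). An example is the triangle count $\sum_{j,k}S_{ij}S_{ik}\mathbb 1[S_{jk}\ne0]$.

**Definition 2 (Stability constant).** $\Gamma_{\mathcal F}(\Psi)$ is the least $\Gamma\in[0,\infty]$ such that
$$\|\Psi(\tilde S,x)-\Psi(S,x)\|\le\Gamma\,\|\tilde S-S\|\,\|x\|$$
for all $S,\tilde S\in\mathcal F$ of equal size and all $x$. The network is *stable* if this constant is finite.

### B. Normalized Convolutional Networks

**Definition 3 (Normalized GCNN).** Let $H_0,\dots,H_{L-1}$ be real Hilbert spaces and $H_L=\mathbb R$. A *normalized GCNN* of depth $L$ sets $z^{-1}=0$, computes
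$$z_i^\ell=\rho_\ell\big(x_i,[Sz^{\ell-1}]_i\big)\in H_\ell,\qquad \ell=0,\dots,L,$$
and outputs $z^L$. Each $\rho_\ell(\xi,\cdot)$ is nonexpansive. The network has *budget* $c$ if $\|\rho_\ell(\xi,0)\|\le c|\xi|$ for all $\xi$ and all $\ell<L$. We write $c_{\mathcal F}(\Psi)$ for the infimum of the budgets of such networks that equal $\Psi$ on $\mathcal F$.

The only graph operation is the shift itself, so there are no edge parameters and no eigenvector misalignment. The budget is the norm referred to in the introduction. It plays the role of the usual product of layer norms. If $\Psi$ receives node labels, so does the GCNN.

Normalized GCNNs are admissible, and their stability is elementary. For $S,\tilde S\in\mathcal D$ we have $\|z^\ell\|\le c\|x\|+\|z^{\ell-1}\|$ when $\ell<L$, and $\|\tilde z^\ell-z^\ell\|\le\|\tilde z^{\ell-1}-z^{\ell-1}\|+\|(\tilde S-S)z^{\ell-1}\|$. Hence
$$\|\tilde z^L-z^L\|\le\sum_{\ell<L}\|(\tilde S-S)z^\ell\|,\qquad\|z^\ell\|\le(\ell+1)c\|x\|. \tag{2}$$
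On each family this gives
$$\Gamma_{\mathcal F}(\Psi)\le\tfrac{L(L+1)}2\,c_{\mathcal F}(\Psi). \tag{3}$$
The goal is to reverse (3).

## III. Stability on Signed Graphs

### A. Directed Graphs

**Theorem 1 (Stability forces convolution).** *Let $\Psi$ be admissible of depth $L$ and stable on $\mathcal D$. Then $\Psi$ equals a normalized GCNN of depth $L$ and budget $\Gamma_{\mathcal D}(\Psi)$. Consequently,*
$$c_{\mathcal D}(\Psi)\le\Gamma_{\mathcal D}(\Psi)\le\tfrac{L(L+1)}2\,c_{\mathcal D}(\Psi).$$

*Proof.* See Appendix C. ∎

The hypothesis concerns only the input–output behavior of $\Psi$. The network need not have layers, and any layers it has need not be stable. The conclusion provides a single GCNN that reproduces $\Psi$ on every graph and signal.

Both inequalities are sharp. The first is an equality for $\Psi=Sx$. The second is an equality for $\Psi=\sum_{k=1}^LS^kx$, which has budget one by Horner's rule and slope $L(L+1)/2$ at the scalar $S=1$.

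**Remark 1.** No regularity in the input is assumed, so none is asserted for $\rho_\ell(\cdot,v)$. Suppose that $\mathcal X=\mathbb R^F$, that $\Gamma_{\mathcal D}(\Psi)\le\Gamma$, and that $\Psi$ is also $\Gamma$-Lipschitz in $x$. Then the GCNN can be chosen with budget $\sqrt2\,\Gamma$ and
$$\|\rho_\ell(\xi,v)-\rho_\ell(\xi',v')\|^2\le2\Gamma^2|\xi-\xi'|^2+\|v-v'\|^2.$$
This is proved in Appendix C.

### B. Undirected Graphs and Relative Perturbations

Stability on $\mathcal U$ is a weaker hypothesis. The model of [1], [2] is more restrictive still, since it allows only $\tilde S=S+ES+SE$ with $E$ symmetric.

**Theorem 2 (Undirected graphs).** *Let $\Psi$ be admissible of depth $L$ on $\mathcal U$.*

*(a) We have $c_{\mathcal U}(\Psi)\le2\cdot3^L\,\Gamma_{\mathcal U}(\Psi)$.*

*(b) Suppose that $\Psi$ has the form (1). Suppose also that one constant $C$ satisfies*
$$\|\Psi(S+ES+SE,x)-\Psi(S,x)\|\le C\|E\|\|x\|+o(\|E\|)$$
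*for symmetric $E\to0$, at every $S\in\mathcal U$ with $\|S\|<1$ and every $x$. Then $c_{\mathcal U}(\Psi)\le13^LC$.*

*(c) The Chebyshev filter of order $L$ has $\Gamma_{\mathcal U}\le L^2$ and $c_{\mathcal U}\ge2^{L-1}$.*

*Proof.* See Appendix D. ∎

The loss in (a) is a universal factor per layer, and (c) shows that such a factor is necessary. Combining (b) with (3) shows that a message passing network that is uniformly stable to infinitesimal relative perturbations is stable to all perturbations within $\mathcal U$.

## IV. Stability on Nonnegative Graphs

Attention is usually defined only for nonnegative weights, while the proof of Theorem 1 relies on cancellations. In this section $|\xi|=1$ for all inputs. This is the natural normalization for bounded signals, and it gives $\|x\|=\sqrt n$.

**Theorem 3 (Nonnegative digraphs).**

*(a) Let $\Psi$ be admissible of depth $L$ on $\mathcal P$ with $\Gamma=\Gamma_{\mathcal P}(\Psi)<\infty$. For every $\eta>0$ there is a normalized GCNN of depth $L$ and budget*
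$$\eta\,\big(2\cdot4^L\,\Gamma/\eta\big)^L$$
*that is within $\eta$ of $\Psi$ at every node of every graph in $\mathcal P$, for every signal.*

*(b) For every $L\ge1$ and $\eta\in\{\frac12,\frac14,\frac18,\dots\}$, there are a finite input set and an EdgeNet of depth $L$ with $\Gamma_{\mathcal P}\le L$ for which every such approximation has budget at least $\eta\,(2\eta)^{-L}$.*

*Proof.* See Appendix E. ∎

Both bounds are of order $\eta^{-(L-1)}$. Edge varying weights therefore do have an advantage on nonnegative graphs. From two hops onward, a stable EdgeNet can require an arbitrarily large budget for exact representation. At fixed depth, the advantage is only polynomial in the accuracy.

**Remark 2.** For $L=1$, exact representation with budget equal to the stability constant holds even when $\Psi$ is defined only on the undirected nonnegative graphs $\mathcal P\cap\mathcal U$. This is proved in Appendix C.

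Table I summarizes the results.

**Table I.** Budget of the representing GCNN.

| Stability assumed on | Representation | Sufficient budget | Sharpness |
|---|---|---|---|
| Signed digraphs | Exact | $\Gamma$ | Attained |
| Signed undirected graphs | Exact | $2\cdot3^L\Gamma$ | Exponential growth needed |
| Nonnegative digraphs | Within $\eta$ | $O_L(\Gamma^L/\eta^{L-1})$ | Exponent of $\eta$ optimal |

## V. Consequences

### A. The Stability–Capacity Frontier

Fix $L$. Let $\mathfrak S_\gamma$ be the set of admissible networks with $\Gamma_{\mathcal D}\le\gamma$, and let $\mathfrak C_c$ be the set of maps computed by normalized GCNNs of budget $c$. Theorem 1 gives
$$\mathfrak C_{2\gamma/(L(L+1))}\subseteq\mathfrak S_\gamma\subseteq\mathfrak C_\gamma .$$
These are inclusions of function classes. They apply to every monotone measure of capacity, such as approximation power, metric entropy or Rademacher complexity. In particular, a task that needs budget $c$ forces a stability constant of at least $c$ on every admissible architecture of depth $L$.

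On finite data, infinite width is unnecessary.

**Corollary 1 (Width).** *On any data set with $N\ge2$ nodes in total, the outputs of a normalized GCNN of budget $c$ are reproduced by one of the same depth, budget $ec$ and width $O(L^2\log N)$.*

### B. Vertex Removal

Removing a single vertex can change $S$ by a constant in operator norm, so Definition 2 gives no useful direct bound. The convolutional representation does.

**Corollary 2 (Vertex removal).** *Let $\Psi$ be admissible of depth $L$ on $\mathcal F$ with stability constant $\Gamma$, and fix $S\in\mathcal F$ and $x$. Let $Q$ be a random diagonal $0$–$1$ matrix with $\Pr(Q_{ii}=0)\le\beta$ for all $i$, with arbitrary dependence between nodes. Then*
$$\big(\mathbb E\|\Psi(QSQ,x)-\Psi(S,x)\|^2\big)^{1/2}\le
\begin{cases}
L(L+1)\,\Gamma\sqrt\beta\,\|x\|,&\mathcal F=\mathcal D,\\
2\cdot3^LL(L+1)\,\Gamma\sqrt\beta\,\|x\|,&\mathcal F=\mathcal U,\\
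2\cdot4^L(L^2+L+2)\,\Gamma\beta^{1/(2L)}\sqrt n,&\mathcal F=\mathcal P,\ |\cdot|\equiv1.
\end{cases}$$

*Proof of both corollaries.* See Appendix F. ∎

## VI. Discussion

Among local and transferable networks, uniform stability on signed graphs characterizes GCNNs. An edge varying or attentional network is stable there exactly when it can be rewritten with plain shifts and a finite budget. The least such budget determines its stability constant up to factors that depend only on the depth. The trade-off proposed in [1] thus holds for the functions computed, independently of their parametrization. On nonnegative digraphs the rewriting is approximate, and Theorem 3 gives its price.

The results have limitations. Stability must hold over a whole family of graphs of all sizes, so a guarantee near one graph, or for bounded degrees, is not enough. Frozen off-diagonal parameters, which send messages along links absent from the perturbed graph, are outside Definition 1. The node-wise maps are general Lipschitz functions, and we do not bound their parameter count. Corollary 2 does not cover adversarial removal.

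The main open case is $L\ge2$ with stability assumed only on graphs that are both undirected and nonnegative.

## Appendix A. Types and Graphs with Masses

Let $\mathcal T_0=\mathcal X$. Let $\mathcal T_\ell$ consist of the pairs $t=(\xi_t,\mu_t)$, where $\xi_t\in\mathcal X$ and $\mu_t$ is a finitely supported signed measure on $\mathcal T_{\ell-1}$. For $t\in\mathcal T_0$, put $\xi_t=t$. The *types* of node $i$ are
$$t_i^0=x_i,\qquad t_i^\ell=\Big(x_i,\sum_jS_{ij}\delta_{t_j^{\ell-1}}\Big).$$
These are a signed version of iterated degree measures [19]. A type is *nonnegative* if all the measures in it are nonnegative with mass at most one. Every nonnegative type occurs in $\mathcal P$, at the root of a tree.

By induction, the output of (1) is a function of $t_i^L$. Stability forces the same property in general.

**Lemma 1.** *Let $\Psi$ be admissible of depth $L$ and stable on $\mathcal F\in\{\mathcal D,\mathcal U,\mathcal P,\mathcal P\cap\mathcal U\}$. Then $\Psi(S,x)_i=\psi(t_i^L)$ for a function $\psi$.*

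*Proof.* Let $i$ and $i'$ have equal depth-$L$ types. By taking a disjoint union, we may assume that they lie in one graph with $n$ nodes. Scaling $S$ preserves equality of types and $\Psi$ is continuous in $S$. We may therefore also assume that $S\in\theta\mathcal F$ for some $\theta<1$.

**A sparse sample.** Let $r\to\infty$ and put $\Lambda=\log^2r$. On $nr$ nodes, draw a skeleton in which each ordered pair of distinct nodes is a link independently with probability $\Lambda/r$. For symmetric families use unordered pairs. Independently, draw a uniform map $\chi:[nr]\to[n]$ with all fibers of size $r$.

Give each link $(u,v)$ an independent mark with mean $S_{\chi(u)\chi(v)}$. The marks take values in $\{-1,1\}$ for signed families and in $\{0,1\}$ for nonnegative ones. Let $\hat S_{uv}$ be the mark divided by $\Lambda$, and zero off the skeleton. Let $\hat x_u=x_{\chi(u)}$.

Given $\chi$, the mean of $\hat S$ is the duplicated graph $\bar S_{uv}=S_{\chi(u)\chi(v)}/r$, apart from a diagonal of norm at most $1/r$. We use the matrix Bernstein inequality [20]: a sum of independent centered $N\times N$ matrices, each of norm at most $b$ and with total row and column variances at most $v$, has norm exceeding $s$ with probability at most $2N\exp(-s^2/(2v+2bs/3))$.

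Here $b\le2/\Lambda$ and $v\le n/\Lambda$, so $\|\hat S-\bar S\|\to0$ in probability. The scalar inequality and a union bound give uniform convergence of the row and column sums. Thus $\hat S\in\mathcal F$ with probability tending to one.

By transferability and stability, the average over $u$ of $|\Psi(\hat S,\hat x)_u-\Psi(S,x)_{\chi(u)}|^2$ tends to zero in probability. The nodes are exchangeable. Hence, conditionally on $\chi(1)=i$, we have $\Psi(\hat S,\hat x)_1\to\Psi(S,x)_i$ in probability. The same holds for $i'$.

**The law of the neighborhood.** With probability tending to one, all skeleton degrees are at most $2n\Lambda$. The $L$-hop neighborhood of node $1$ then has polylogarithmic size. An extra link inside it has probability $o(1)$, so it is a tree, directed away from the root in the directed case. The classes $\chi(u)$ of its nonroot nodes are within total variation $o(1)$ of independent uniform classes.

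Take independent uniform classes on a fixed tree of depth at most $\ell$ whose root has class $j$. We claim that the joint law of the marks and inputs depends only on $t_j^\ell$. The branches at the root are independent. A mark takes the value $\omega$ with probability $a_\omega+b_\omega S_{jk}$, for fixed constants $a_\omega,b_\omega$, when the child has class $k$. By induction, a branch has law
$$\frac1n\sum_k\sum_\omega(a_\omega+b_\omega S_{jk})\,\delta_\omega\otimes\mathrm{Law}(t_k^{\ell-1}).$$
This depends on $j$ only through $\sum_kS_{jk}\delta_{t_k^{\ell-1}}$, which proves the claim.

The neighborhood laws under $\chi(1)=i$ and $\chi(1)=i'$ are therefore at total variation distance $o(1)$. By locality, the two limits agree. ∎

**Graphs with masses.** Consider a finite set of nodes $u$ with positive rational masses $m(u)$, inputs $x_u$, and a matrix $B$ acting on $L^2(m)$. Scale the masses to integers. Replace $u$ by $m(u)$ copies, and let every copy of $u$ listen to every copy of $v$ with weight $B_{uv}/m(v)$.

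This *expansion* is $\iota B\iota^*$, where $\iota$ is the isometry that copies values. It preserves types, norms, adjoints, products and row sums. Its column sum at a copy of $v$ is $\sum_um(u)B_{uv}/m(v)$. If the expansions of $B$ and $\tilde B$ lie in $\mathcal F$, then
$$\sum_um(u)\,|\psi(\tilde t_u^L)-\psi(t_u^L)|^2\le\Gamma_{\mathcal F}(\Psi)^2\,\|\tilde B-B\|^2\sum_um(u)|x_u|^2. \tag{4}$$

## Appendix B. A Semidefinite Program and Its Dual

We work either with all types or with the nonnegative ones. A *system* is a sequence of finite nonempty sets $Y_\ell\subset\mathcal T_\ell$, $0\le\ell\le L$, with the following property. For $\ell\ge1$ and $t\in Y_\ell$, the measure $\mu_t$ is supported on $Y_{\ell-1}$, and the isolated type $(\xi_t,0)$ lies in $Y_\ell$. Any finite collection of types of depth at most $L$ lies in a system.

Let $O_\ell\subset Y_\ell$ be the set of isolated types, with $O_0=Y_0$. Let $P_\ell$ be the set of ordered pairs $p=(p^-,p^+)\in Y_\ell^2$ with equal inputs. For $\ell\ge1$, put $\nu_p=\mu_{p^+}-\mu_{p^-}$. Write $\mu f=\sum_s\mu(s)f(s)$.

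A *unit embedding* consists of Hilbert-valued functions $z^\ell$ on $Y_\ell$, for $\ell<L$, such that
$$\|z^\ell(o)\|^2\le|\xi_o|^2\quad(o\in O_\ell),\qquad\|z^\ell(p^+)-z^\ell(p^-)\|^2\le\|\nu_pz^{\ell-1}\|^2\quad(p\in P_\ell,\ \ell\ge1). \tag{5}$$
These constraints are linear in the Gram matrices. Comparing $t$ with $(\xi_t,0)$ bounds $\|z^\ell(t)\|$, inductively, by a number that depends only on $t$. The feasible Gram matrices thus form a compact convex set.

For weights $w\ge0$ on $P_\ell$, $1\le\ell\le L$, define
$$V_\ell(w)=\max\sum_{p\in P_\ell}w(p)\|\nu_pz^{\ell-1}\|^2,$$
where the maximum is over unit embeddings. Put $V_0=0$.

**Lemma 2.** *Let $w_\ell>0$ on $P_\ell$ and let $v>V_\ell(w_\ell)$. There are positive rational weights $w_k$ on $P_k$ and $d_k$ on $O_k$, for $k<\ell$, such that every nonzero $f:Y_k\to\mathbb R$ satisfies*
$$\sum_{p\in P_{k+1}}w_{k+1}(p)(\nu_pf)^2<\sum_{q\in P_k}w_k(q)\big(f(q^+)-f(q^-)\big)^2+\sum_{o\in O_k}d_k(o)f(o)^2, \tag{6}$$
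*and*
$$\sum_{k<\ell}\sum_{o\in O_k}d_k(o)|\xi_o|^2<v. \tag{7}$$
*Moreover, $V_{\ell-1}(w_{\ell-1})<v$.*

*Proof.* Only the levels $k<\ell$ matter, since the higher ones may be set to zero. Attach multipliers $d_k,w_k\ge0$ to (5). The terms with $w_0$ vanish, because $P_0$ contains only diagonal pairs. The dual program minimizes the left side of (7) subject to the nonstrict form of (6).

With positive weights, the right side of (6) is positive definite, because every type is paired with an isolated one. Choosing large weights successively for $k=\ell-1,\dots,0$ gives a strictly feasible dual point. A strictly feasible semidefinite program with finite value has no duality gap [21], so the dual value is $V_\ell(w_\ell)$. Mix a nearly optimal point with a strictly feasible one and round to rationals.

For the last claim, apply (6) to the coordinates of a unit embedding and use (5). Telescoping over $k\le\ell-2$ bounds $V_{\ell-1}(w_{\ell-1})$ by the left side of (7). ∎

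**Lemma 3.** *Let $\eta,c\ge0$. Suppose that for every system and every positive rational probability vector $w$ on $P_L$,*
$$\sum_pw(p)|\psi(p^+)-\psi(p^-)|^2\le\eta^2+c^2V_L(w). \tag{8}$$
*Then a normalized GCNN of depth $L$ and budget $c$ is within $\eta$ of $\psi$ on all the types under consideration.*

*Proof.* By continuity, (8) holds for all probability vectors. Apply the minimax theorem to $w$ and the Gram matrices. For each system it gives one unit embedding with
$$|\psi(p^+)-\psi(p^-)|^2\le\eta^2+c^2\|\nu_pz^{L-1}\|^2\qquad\text{for all }p\in P_L. \tag{9}$$
The Gram entries are bounded independently of the system. Each of the conditions (5), (9) and positive semidefiniteness on a finite set is closed and involves finitely many entries. By Tychonoff's theorem, there are positive semidefinite kernels on all types that satisfy every condition. From now on let $z^\ell$ denote $c$ times their feature maps.

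Set $\rho_0(\xi,0)=z^0(\xi)$, and set $\rho_\ell(\xi,\mu z^{\ell-1})=z^\ell(\xi,\mu)$ for $1\le\ell<L$. By (5), these maps are well defined, nonexpansive and of budget $c$. Extend them by Kirszbraun's theorem [22]: a nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space. By induction, node $i$ has state $z^\ell(t_i^\ell)$.

Finally, define
$$\rho_L(\xi,y)=\inf_\mu\big\{\psi(\xi,\mu)+\|y-\mu z^{L-1}\|\big\}.$$
By (9), its value at $y=\mu z^{L-1}$ lies in $[\psi(\xi,\mu)-\eta,\psi(\xi,\mu)]$. It is therefore finite and nonexpansive. ∎

## Appendix C. Proof of Theorem 1

Let $\Gamma=\Gamma_{\mathcal D}(\Psi)$. We verify (8) with $\eta=0$ and $c=\Gamma$. Fix a system, weights $w_L=w$ and a number $v>V_L(w)$, and apply Lemma 2.

**Factorization.** By (6), the rule
$$\big((f(q^+)-f(q^-))_q,\ (f(o))_o\big)\longmapsto(\nu_pf)_p$$
defines a linear map of norm less than one from a subspace of $L^2(w_k)\oplus L^2(d_k)$ to $L^2(w_{k+1})$. Extend it by zero on the orthogonal complement. Its two blocks $b^k$ and $a^k$ have norms less than one and satisfy
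$$\nu_p=\sum_{q\in P_k}b^k_{pq}(\delta_{q^+}-\delta_{q^-})+\sum_{o\in O_k}a^k_{po}\delta_o,\qquad p\in P_{k+1}. \tag{10}$$

**Two graphs.** For large integers $R$ and $M$, take three kinds of nodes. Each carries the input of its type or pair.

- A *scaffold* node $(k,t)$ for each $t\in Y_k$, $0\le k\le L$, with mass $R^{L-k}$.
- A *pair* node $(k,p)$ for each $p\in P_k$, $0\le k\le L$, with mass $w_k(p)$.
- A *reservoir* node $(k,o)$ for each $o\in O_k$, $0\le k<L$, with mass $Md_k(o)$.

The matrix $B$ has the following nonzero rows. The scaffold node $(k+1,t)$ listens to the level-$k$ scaffold with weights $\mu_t$. The pair node $(k+1,p)$ listens to each pair node $(k,q)$ with weight $b^k_{pq}$. It also listens to the level-$k$ scaffold with weights $\mu_{p^-}-\sum_qb^k_{pq}\delta_{q^-}$.

The matrix $\tilde B$ is the same, except that $(k+1,p)$ also listens to each reservoir node $(k,o)$ with weight $a^k_{po}$.

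In both graphs, the depth-$k$ type of a scaffold node $(k,t)$ is $t$, and that of a reservoir node $(k,o)$ is $o$. By induction on $k$, the pair node $(k,p)$ has depth-$k$ type $p^-$ in $B$ and $p^+$ in $\tilde B$. Indeed, in $B$ the terms with $b^k$ cancel and leave $\mu_{p^-}$. In $\tilde B$, (10) shows that the node receives $\mu_{p^-}+\nu_p=\mu_{p^+}$.

**Norms.** The links between pair nodes form an orthogonal sum of the blocks $b^k$, so they have norm less than one. The links to the scaffold have norm $O(R^{-1/2})$, because the ratio of the listening mass to the scaffold mass is $O(1/R)$. Fix $R$ so that $\|B\|<1$. The scaffold shows in particular that every type occurs in $\mathcal D$, so $\psi$ is defined on all of $\mathcal T_L$.

The difference $\tilde B-B$ is an orthogonal sum of the blocks $a^k$, with the source masses multiplied by $M$. Hence $\|\tilde B-B\|\le M^{-1/2}$, and $\|\tilde B\|\le1$ for large $M$. Apply (4), keeping only the level-$L$ pair nodes on the left. By (7),
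$$\sum_{p\in P_L}w(p)|\psi(p^+)-\psi(p^-)|^2\le\Gamma^2M^{-1}\big(Mv+O(1)\big).$$
Let $M\to\infty$ and then $v\downarrow V_L(w)$. This proves (8). Lemma 3 and (3) complete the proof. ∎

**Proof of Remark 1.** Let $P_k$ contain all pairs in $Y_k^2$. Add $|\xi_{p^+}-\xi_{p^-}|^2$ to $\|\nu_pz^{k-1}\|^2$ in (5), in $V_L$ and in (9). Impose the pair constraint also for $k=0$, with $\nu_p=0$. The dual constraints (6) keep their form, and the dual objective gains the term
$$X=\sum_{k\le L}\sum_{p\in P_k}w_k(p)|\xi_{p^+}-\xi_{p^-}|^2.$$
Give each pair node the input $\xi_{p^-}$ in $B$ and $\xi_{p^+}$ in $\tilde B$. Its types are again $p^-$ and $p^+$, and the squared change of the signal is $X$. If $W$ denotes the left side of (7), the limiting output change is at most $\Gamma(\sqrt W+\sqrt X)\le\Gamma\sqrt{2v}$. Conclude as in Lemma 3 with $c=\sqrt2\,\Gamma$, extending every $\rho_\ell$ by Kirszbraun's theorem jointly in $c\xi$ and the message. ∎

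**Proof of Remark 2.** Keep only the level-$1$ pair nodes and the reservoirs. Let $p$ listen to the reservoirs with weights $\mu_{p^-}$ in one graph and $\mu_{p^+}$ in the other, and add the adjoint links. For large $M$, both expansions lie in $\mathcal P\cap\mathcal U$. The depth-one types of $p$ are $p^-$ and $p^+$, and (6) bounds the perturbation by $M^{-1/2}$. The same limit gives (8) with $\eta=0$ and $c=\Gamma_{\mathcal P\cap\mathcal U}(\Psi)$. ∎

## Appendix D. Proof of Theorem 2

We simulate directed graphs by undirected ones. For an integer $M>1$, give the levels $k=0,\dots,L$ masses $M^k$. Put $\alpha_k=\sum_{j=0}^kM^{-j}$ and
$$(Tf)(k)=\alpha_kf(k+1)-(\alpha_k-1)f(k),\qquad f(L+1)=0.$$
Then $(T\mathbf 1)(k)=1$ for $k<L$. With $\alpha_{-1}=0$, we also have $(T^*\mathbf 1)(k)=\alpha_{k-1}/M-(\alpha_k-1)=0$. The forward shift has norm $M^{-1/2}$, so
$$\|T\|\le\frac{\sqrt M+1}{M-1}=\frac1{\sqrt M-1}.$$

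For $B\in\mathcal D$ and $s\in\mathbb R$, define the self-adjoint matrix
$$\Sigma(B)=sI+(B-sI)\otimes T+(B-sI)^\top\otimes T^*,$$
where node $(i,k)$ has mass $M^k$ and input $x_i$. For $k<L$, this node listens only to levels at most $k+1$, and its total weight on the nodes $(j,\cdot)$ is $B_{ij}$. By induction, its depth-$\ell$ type equals that of $i$ in $B$ whenever $k+\ell\le L$.

In (a), we may assume $\Gamma_{\mathcal U}(\Psi)<\infty$, and then $\Psi_i=\psi(t_i^L)$ by Lemma 1. In (b), this follows from (1). With the parameters chosen below, $\|\Sigma(B)\|\le1$. Hence $\bar\Psi(B,x)_i=\psi(t_i^L)$ is an admissible extension of $\Psi$ to $\mathcal D$, and it is read at level zero of $\Sigma(B)$. By Theorem 1, it suffices to bound $\Gamma_{\mathcal D}(\bar\Psi)$.

**Part (a).** Take $s=0$ and $M=9$. Then $\|\Sigma(B)\|\le1$ and $\|\Sigma(\tilde B)-\Sigma(B)\|\le\|\tilde B-B\|$. The input energy is at most $\frac98\,9^L\|x\|^2$. Thus (4) gives $\Gamma_{\mathcal D}(\bar\Psi)\le2\cdot3^L\,\Gamma_{\mathcal U}(\Psi)$.

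**Part (b).** Take $s=1/2$ and $M=169$. The spectrum of $\Sigma=\Sigma(B)$ then lies in $[1/4,3/4]$. For $\Delta=\Sigma(\tilde B)-\Sigma$, the self-adjoint matrix
$$E=\int_0^\infty e^{-u\Sigma}\Delta e^{-u\Sigma}\,du$$
satisfies $E\Sigma+\Sigma E=\Delta$ and $\|E\|\le2\|\Delta\|\le\|\tilde B-B\|/3$. Expansion preserves this identity. The input energy is at most $\frac{169}{168}169^L\|x\|^2$, so the hypothesis gives
$$\|\bar\Psi(\tilde B,x)-\bar\Psi(B,x)\|\le13^LC\,\|\tilde B-B\|\|x\|+o(\|\tilde B-B\|)$$
at every $B\in\mathcal D$. A pointwise Lipschitz bound at every point of a segment gives the same bound between its endpoints. Since $\mathcal D$ is convex in each dimension, $\Gamma_{\mathcal D}(\bar\Psi)\le13^LC$.

**Part (c).** Let $\mathsf T_k$ and $\mathsf U_k$ be the Chebyshev polynomials of the first and second kind, and let $\Delta=\tilde S-S$. The three-term recurrence gives
$$\mathsf T_L(\tilde S)-\mathsf T_L(S)=\mathsf U_{L-1}(\tilde S)\Delta+2\sum_{k=1}^{L-1}\mathsf U_{L-1-k}(\tilde S)\,\Delta\,\mathsf T_k(S).$$
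On $[-1,1]$ we have $|\mathsf T_k|\le1$ and $|\mathsf U_k|\le k+1$. Therefore $\Gamma_{\mathcal U}\le L^2$.

Every type of $\mathcal D$ occurs in $\mathcal U$. A GCNN that equals $\mathsf T_L(S)x$ on $\mathcal U$ therefore equals it on $\mathcal D$. Take the path in which node $k$ listens to node $k-1$ with weight one, for $1\le k\le L$. Put input one at node $0$ and zero elsewhere. Deleting the link to node $0$ changes the output at node $L$ by $2^{L-1}$. In a normalized GCNN of budget $c$, this change is at most $\|z_0^0\|\le c$. ∎

## Appendix E. Proof of Theorem 3

### Part (a)

We work with nonnegative types, and replace the single perturbation of Appendix C by a chain of perturbations.

**A distance between assignments.** A *layer* is a finite set with inputs and with positive masses of total at most one. A *kernel* from a layer with masses $m$ to a layer with masses $m'$ is a nonnegative matrix $B$ with
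$$\sum_vB_{uv}\le1,\qquad\sum_um(u)B_{uv}\le3m'(v).$$
By Cauchy–Schwarz, $\|B\|\le\sqrt3$ as a map from $L^2(m')$ to $L^2(m)$.

An *assignment* of depth $\ell$ gives each node $u$ of a layer a type in $\mathcal T_\ell$ with input $x_u$. A kernel turns an assignment $\mathbf s$ into the assignment
$$B[\mathbf s](u)=\Big(x_u,\sum_vB_{uv}\delta_{\mathbf s(v)}\Big).$$
Every assignment $\mathbf t$ can be written as $B_\ell[\cdots B_1[x]\cdots]$. To see this, take as the next layer the support of $\sum_um(u)\mu_{\mathbf t(u)}$, with these masses, and repeat.

Call two assignments *$\epsilon$-linked* if they have such representations on the same layers with $\|B_k-B_k'\|\le\epsilon$ for all $k$. Let $\mathfrak d$ be the infimum of $\sum_j\epsilon_j$ over chains whose $j$th step is $\epsilon_j$-linked. The definition gives
$$\mathfrak d(B[\mathbf s],B'[\mathbf s])\le\|B-B'\|,\qquad\mathfrak d(B[\mathbf s],B[\mathbf s'])\le\mathfrak d(\mathbf s,\mathbf s'). \tag{11}$$

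At depth $L$, we also have
$$\|\psi\circ\mathbf t-\psi\circ\mathbf t'\|_{L^2(m)}\le2^L\Gamma\,\mathfrak d(\mathbf t,\mathbf t'). \tag{12}$$
To prove this for an $\epsilon$-linked pair, stack the layers into one graph and multiply the masses of layer $k$ by $4^{L-k}$. The column sums are then at most $3/4$, the perturbation has norm at most $\epsilon/2$, and the total mass is at most $\frac43\,4^L$. Apply (4), approximating the masses by rationals if necessary. Summing along a chain gives (12).

**The main estimate.** Let $w>0$ on $P_\ell$ have total mass at most one. Let $D_\ell(w)$ be the distance $\mathfrak d$ between the assignments $p\mapsto p^-$ and $p\mapsto p^+$ on the layer $(P_\ell,w)$. We claim that
$$D_\ell(w)\le(2^{\ell+1}-2)\,V_\ell(w)^{1/(2\ell)},\qquad1\le\ell\le L. \tag{13}$$

Fix $\epsilon>0$ with $\epsilon^2>V_\ell(w)$. It suffices to prove $D_\ell(w)\le(2^{\ell+1}-2)\epsilon^{1/\ell}$. Lemma 2 gives $w'=w_{\ell-1}$ and $d=d_{\ell-1}$ with $\sum_od(o)<\epsilon^2$ and $V_{\ell-1}(w')<\epsilon^2$. Choose positive masses $\pi$ on $Y_{\ell-1}$, of total at most one, such that
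$$3\pi\ge\epsilon^{-2}d+\sum_pw(p)(\mu_{p^-}+\mu_{p^+}).$$
This is possible because the right side has mass less than three. Then $B^\pm_{ps}=\mu_{p^\pm}(s)$ are kernels from $(P_\ell,w)$ to $(Y_{\ell-1},\pi)$. The two assignments to be compared are $B^\pm[\mathrm{id}]$.

Define a self-adjoint operator on $L^2(\pi)$ by
$$(Gf)(s)=\frac1{\pi(s)}\sum_{s'}\big(w'(s,s')+w'(s',s)\big)\big(f(s)-f(s')\big).$$
It satisfies $\langle f,Gf\rangle=\sum_qw'(q)(f(q^+)-f(q^-))^2$. By (6),
$$\|(B^+-B^-)f\|^2\le\langle f,Gf\rangle+3\epsilon^2\|f\|^2. \tag{14}$$

If $\ell=1$, then $G=0$, and (11) gives $D_1(w)\le\sqrt3\,\epsilon$. If $\ell\ge2$ and $\epsilon>1$, the bound $D_\ell(w)\le\|B^+-B^-\|\le2\sqrt3$ suffices.

Otherwise, put $K=e^{-\tau G}$ with $2\tau=\epsilon^{-2/\ell}$. This is a $\pi$-reversible Markov matrix, positive exactly on $P_{\ell-1}$. In particular, $B^\pm K$ are kernels. We use the chain
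$$B^-[\mathrm{id}]\ \to\ (B^-K)[\mathrm{id}]\ \to\ (B^+K)[\mathrm{id}]\ \to\ B^+[\mathrm{id}].$$

*The middle step.* By (14) and the spectral theorem,
$$\|(B^+-B^-)K\|^2\le\sup_{\lambda\ge0}(\lambda+3\epsilon^2)e^{-2\tau\lambda}\le\frac1{2\tau}+3\epsilon^2\le4\epsilon^{2/\ell}.$$
By (11), this step has length at most $2\epsilon^{1/\ell}$.

*The outer steps.* Give $P_{\ell-1}$ the masses $w''(s,s')=\pi(s)K_{ss'}$. The matrices $\hat B^\pm_{p,(s,s')}=B^\pm_{ps}K_{ss'}$ are kernels into this layer. Applied to the assignment $(s,s')\mapsto s$, they give $B^\pm[\mathrm{id}]$. Applied to $(s,s')\mapsto s'$, they give $(B^\pm K)[\mathrm{id}]$. By (11), each outer step has length at most $D_{\ell-1}(w'')$.

Since $1-e^{-\tau\lambda}\le\tau\lambda$,
$$\sum_{s,s'}w''(s,s')\big(f(s)-f(s')\big)^2=2\langle f,(I-K)f\rangle\le2\tau\langle f,Gf\rangle.$$
Apply this to the coordinates of $s\mapsto\mu_sz^{\ell-2}$, for any unit embedding. It follows that $V_{\ell-1}(w'')\le2\tau V_{\ell-1}(w')\le\epsilon^{2(\ell-1)/\ell}$. By induction, $D_{\ell-1}(w'')\le(2^\ell-2)\epsilon^{1/\ell}$. Adding the three steps proves (13).

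**Conclusion.** Put $\bar\Gamma=2\cdot4^L\Gamma$. By (12) and (13), the left side of (8) is at most $\bar\Gamma^2V_L(w)^{1/L}$. The inequality $u\le1+u^L$, with $u=(\bar\Gamma/\eta)^2V_L(w)^{1/L}$, bounds this by
$$\eta^2+\eta^2(\bar\Gamma/\eta)^{2L}V_L(w).$$
Lemma 3 now gives part (a). ∎

### Part (b)

Let $h=2\eta$ and $N=h^{-2}$. Since $N$ is a power of two, there is an $N\times N$ Hadamard matrix $\mathsf H$. Take inputs $x_i=(a_i,s_i)\in[N]\times\{-1,0,1\}$, and put $A_{ij}=\mathsf H_{a_ia_j}$. Let $\sigma$ clip to $[-h,h]$. Define the EdgeNet
$$y^1=Ss,\qquad y^\ell=(A\circ S)\,\sigma(y^{\ell-1}),\qquad\Psi=y^L.$$

**Stability.** For any matrix $\Delta$ and vector $v$, the $i$th entry of $(A\circ\Delta)v$ is the inner product of row $a_i$ of $\mathsf H$ with $\sum_j\Delta_{ij}v_je_{a_j}$. Here $e_a$ is a standard basis vector. Thus $\|A\circ\Delta\|\le\sqrt N\|\Delta\|$. Also $\|A\circ\tilde S\|\le1$ for $\tilde S\in\mathcal P$, and $\|\sigma(y)\|\le h\sqrt n$. Each layer therefore adds at most $\|\tilde S-S\|\sqrt n$ to the error. Hence $\Gamma_{\mathcal P}(\Psi)\le L$.

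**A test graph.** Take nodes $(\ell,a,\varsigma)$ with $0\le\ell\le L$, $a\in[N]$ and $\varsigma=\pm1$. The input is $(a,\varsigma)$ at level zero and $(a,0)$ elsewhere. Node $(1,a,\varsigma)$ listens to $(0,a,\varsigma)$ with weight $h$. For $\ell\ge2$, node $(\ell,a,\varsigma)$ listens to $(\ell-1,b,\varsigma\mathsf H_{ab})$ with weight $1/N$, for every $b$. This graph lies in $\mathcal P$. By induction, $y^\ell$ equals $\varsigma h$ at $(\ell,a,\varsigma)$.

For a normalized GCNN of budget $c$, put $g_a^\ell=z^\ell_{(\ell,a,+)}-z^\ell_{(\ell,a,-)}$. Nonexpansiveness gives
$$\|g_a^1\|\le2ch,\qquad\|g_a^\ell\|\le\Big\|\frac1N\sum_b\mathsf H_{ab}\,g_b^{\ell-1}\Big\|\quad(\ell\ge2).$$
Since $\|\mathsf H/N\|=h$, the root mean square of $g_a^L$ over $a$ is at most $2ch^L$. Accuracy $\eta$ requires $|g_a^L|\ge2h-2\eta=h$ for every $a$. Therefore $c\ge h^{1-L}/2=\eta(2\eta)^{-L}$. ∎

## Appendix F. Proofs of the Corollaries

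**Corollary 1.** We use the Johnson–Lindenstrauss lemma [23]. For $N'$ points of a Hilbert space and $0<\theta\le1$, there is a linear map into dimension $O(\theta^{-2}\log N')$ that multiplies every pairwise distance by a factor in $[(1+\theta)^{-1},1]$.

For each $\ell<L$, take such a map $J_\ell$ with $\theta=1/L$ for the points $0$, $z_i^\ell$, $[Sz^\ell]_i$ and $\rho_\ell(x_i,0)$, where $i$ ranges over the data set. Put $J_L=1$ and $s_\ell=(1+1/L)^{L-\ell}\le e$. Define $\hat\rho_0(x_i,0)=s_0J_0\rho_0(x_i,0)$ and
$$\hat\rho_\ell(x_i,s_{\ell-1}J_{\ell-1}v)=s_\ell J_\ell\,\rho_\ell(x_i,v),\qquad v\in\{0,[Sz^{\ell-1}]_i\}.$$
These maps are well defined and nonexpansive, because $s_\ell\|v-v'\|\le s_{\ell-1}\|J_{\ell-1}(v-v')\|$. Extend them by Kirszbraun's theorem, and set them to zero for inputs outside the data set. The resulting network has budget $ec$ and the same outputs on the data. ∎

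**Corollary 2.** Each family is closed under $S\mapsto QSQ$. For a fixed Hilbert-valued signal $z$,
$$\|(QSQ-S)z\|\le\|(I-Q)z\|+\|(I-Q)Sz\|.$$
Each term on the right has mean square at most $\beta\|z\|^2$. The states in (2) are computed on the nominal graph, so they do not depend on $Q$. By Minkowski's inequality, the output of a normalized GCNN of budget $c$ changes by at most $L(L+1)c\sqrt\beta\,\|x\|$ in root mean square.

Theorems 1 and 2 give the first two bounds. For the third, apply Theorem 3 with $\eta=2\cdot4^L\Gamma\beta^{1/(2L)}$; the case $\eta=0$ is trivial. Then $c\sqrt\beta=\eta$, and the two approximation errors add $2\eta\sqrt n$. ∎
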